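# The Price of Decentralization in Iterated CVaR Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $n$ agents that control independent discounted Markov decision processes and are evaluated together, by the Iterated Conditional Value at Risk (CVaR) of their total reward. In the risk-neutral and worst-path cases, the agents lose nothing by ignoring one another. At intermediate risk levels $\tau$ the objective couples them, and we ask how much they lose if they never communicate. For every fixed $\tau\in(0,1)$, we prove that the worst-case total loss is

$$\Theta_\tau\Big(H\min\{n,H\}\sqrt{\ln(e+n/H)}\Big),$$

where $H=(1-\gamma)^{-1}$ is the effective horizon and $n$ exceeds a constant depending only on $\tau$. For a large team this is $\Theta_\tau(H^2\sqrt{\ln n})$, out of a total reward of up to $nH$. The upper bound is attained when each agent solves its own risk-neutral problem and pays for variance according to a common schedule fixed in advance. In contrast, the corresponding loss is $\Theta_\tau(H\sqrt n)$ under Static CVaR, and $\Theta_\tau(H\sqrt{n\min\{n,H\}})$ under Iterated CVaR with stationary local policies.

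## 1 Introduction

Reinforcement learning (RL) is often applied to systems made of many separate units, such as a fleet of vehicles or a book of loans. When the units evolve independently and the goal is the expected total reward, each unit can be optimized on its own. A risk-averse operator, however, cares about the risk of the total, which is not the sum of the individual risks.

A standard risk measure is the Conditional Value at Risk (CVaR), the mean of the worst $\tau$-fraction of outcomes. Static CVaR RL applies it once, to the whole return. Iterated CVaR RL applies it to the reward-to-go at every step (Hardy and Wirch, 2004; Du et al., 2023). Deng, Khan and Zou (2025) study the discounted Iterated CVaR problem across all risk levels. Their range runs from risk-neutral RL at $\tau=1$ to Worst-Path RL at $\tau\le p_{\min}$, where $p_{\min}$ is the smallest nonzero transition probability.

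These two endpoints have a property in common. Both the mean and the minimum are additive over independent random variables, so at either endpoint a product of independent Markov decision processes (MDPs) has an optimal policy in which each agent looks only at its own state. In between, additivity fails. A gamble is cheaper when other agents gamble at the same step, and the optimal policy may depend on the whole joint state. This leads to our question: *under Iterated CVaR, how much is it worth for independent agents to observe one another?*

We call this quantity the price of decentralization. Standard concentration bounds it by a multiple of $\sqrt n$. We show that it grows only as $\sqrt{\ln n}$, and that this growth is unavoidable. The upper and lower bounds match in both the number of agents and the horizon. We then show that the $\sqrt n$ rate returns if Iterated CVaR is replaced by Static CVaR, or if the agents cannot use a clock. Table 1 collects the results.

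| Objective | Local policies | Worst-case total loss |
|---|---|---|
| Risk-neutral or Worst-Path | stationary | $0$ |
| Static CVaR (Theorem 3) | arbitrary | $\Theta_\tau(H\sqrt n)$ |
| Iterated CVaR (Theorem 4) | stationary | $\Theta_\tau(H^{3/2}\sqrt n)$ |
| Iterated CVaR (Theorems 1 and 2) | arbitrary | $\Theta_\tau\big(H^2\sqrt{\ln(e+n/H)}\big)$ |

*Table 1: Loss against the best centralized policy, for $n\ge H$ and $n$ above a constant depending on $\tau$.*

## 2 Related Work

**Static and Iterated CVaR RL:** Dynamic programming is developed by Bäuerle and Ott (2011) for Static CVaR and by Ruszczyński (2010) for iterated risk measures. Xin and Shapiro (2012) and Iancu et al. (2015) compare the two kinds of objective. Du et al. (2023), Deng et al. (2025) and Mortensen and Talebi (2026) give learning guarantees for iterated objectives. These works consider a single controller. We know of no earlier analysis of the price of decentralization for Iterated CVaR.

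**Large Portfolios:** The closest work is by Engler and Lindskog (2023). They derive explicit limits for recursively defined values of large insurance portfolios, over a fixed horizon and without control. The Gaussian approximation that starts our proof is in the same spirit. A limit theorem describes the value up to $o(\sqrt n)$. We describe the optimal controlled value up to $\mathcal O_\tau(H^2\sqrt{\ln n})$, uniformly over the MDPs.

**Weakly Coupled MDPs:** Becker et al. (2004) study planning for agents with independent transitions and a joint reward. Decoupling by prices is classical when agents share a resource (Whittle, 1988; Adelman and Mersereau, 2008). There, the general finite-horizon guarantee is of order $\sqrt n$ (Brown and Smith, 2020), with faster rates under a non-degeneracy condition (Gast et al., 2024). Our coupling is different, and our bound needs no such condition.

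**Techniques:** Replacing a standard deviation by a priced variance is a known device in mean-risk optimization (Nikolova, 2010). We also use the total-variance argument of Azar et al. (2013). Our bound for centralized policies draws on hindsight optimization with martingale penalties (Brown et al., 2010) and on chaining with mutual information (Asadi et al., 2018).

## 3 Preliminaries and Problem Formulation

**Notations.** Throughout, $\tau\in(0,1)$, $\gamma\in[1/2,1)$, and

$$H=\frac1{1-\gamma},\qquad K=\ln(e+n/H),\qquad \ell=\ln(e/\tau).$$

The symbol $\mathcal O$ hides universal constants. A subscript $\tau$ allows the constants to depend on $\tau$ alone. No logarithms are hidden.

**Conditional Value-at-Risk.** For a reward $X$ under a law $P$,

$$\mathrm{CVaR}_\tau(X)=\sup_{x\in\mathbb R}\Big\{x-\frac1\tau\mathbb E(x-X)_+\Big\}=\min_{Q\le P/\tau}\mathbb E_QX, \tag{1}$$

where $Q$ ranges over probability measures. Let $Z$ be a standard normal variable with $\tau$-quantile $q$, and put

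$$c=-\mathrm{CVaR}_\tau(Z)=-q+\tau^{-1}\mathbb E(q-Z)_+>0 .$$

**Product MDP.** Agent $i\in\{1,\dots,n\}$ has a finite MDP $(\mathcal S_i,\mathcal A_i,\gamma,P_i,r_i)$ with rewards in $[0,1]$. The MDPs may differ. Their product has states $s=(s^i)$, actions $a=(a^i)$, kernel $P=\prod_iP_i$ and reward $r=\sum_ir_i$. The return is $G=\sum_{t\ge0}\gamma^tr(s_t,a_t)$.

**Iterated CVaR Objective.** A policy $\pi$ may be randomized and history dependent. As in Deng et al. (2025), its value is defined recursively by averaging over the action and applying $\mathrm{CVaR}_\tau$ to the next state.

Call a law $Q$ on trajectories *admissible* for $\pi$ if actions are drawn from $\pi$ and the conditional law of $s_{t+1}$ given the past is at most $P(\cdot|s_t,a_t)/\tau$. Applying (1) at each step gives the usual robust form

$$V^\pi(s)=\inf_{Q\text{ admissible}}\mathbb E_Q[G\mid s_0=s],\qquad V^*(s)=\sup_\pi V^\pi(s). \tag{2}$$

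**Goal.** A policy is *decentralized* if the agents draw their actions independently, each from a distribution that depends only on its own past states and actions. The policy is chosen once, for a given initial state. We want to determine

$$\Delta(n,\gamma,\tau)=\sup\Big\{V^*(s)-\sup_{\pi\text{ decentralized}}V^\pi(s)\Big\},$$

where the outer supremum is over all products of $n$ MDPs and all initial states.

## 4 Algorithm

This section constructs a decentralized policy. We assume $n\ge H$, since otherwise the trivial bound $\Delta\le nH$ is enough.

**Path Cost.** Let $v_i$ be the risk-neutral optimal value function of agent $i$, and let $v(s)=\sum_iv_i(s^i)$. Define the gap and the variance

$$g_i(x,a)=v_i(x)-r_i(x,a)-\gamma P_iv_i(x,a)\ge0,\qquad \sigma_i^2(x,a)=\mathrm{Var}_{P_i(\cdot|x,a)}(v_i).$$

We rescale them by setting

$$B=\frac{c\sqrt\gamma H}{2},\qquad \alpha_t=\gamma^{t/2},\qquad g_{i,t}=\frac{\gamma^tg_i}{B},\qquad w_{i,t}=\frac{\gamma^{t+1}\sigma_i^2}{H^2}.$$

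Along a trajectory, any function indexed by $(i,t)$ is evaluated at agent $i$'s state and action at time $t$. Put $w_t=\sum_iw_{i,t}$ and define the path cost

$$\mathcal C=\sum_{t\ge0}\Big(\sum_ig_{i,t}+2\alpha_t\sqrt{w_t}\Big)=\frac1B\sum_{t\ge0}\gamma^t\Big(\sum_ig_i(s^i_t,a^i_t)+\gamma c\sqrt{\textstyle\sum_i\sigma_i^2(s^i_t,a^i_t)}\Big). \tag{3}$$

The square root is the Gaussian risk premium of one step. It is the only term that couples the agents.

**Variance Prices.** Let $\rho=H/n\le1$. A *price schedule* is a sequence $\lambda\in I_0=\prod_{t\ge0}[0,\alpha_t]$. Its penalty is

$$\mathrm{pen}(\lambda)=\sum_{t\ge0}\frac{\alpha_t^2}{\lambda_t+\rho\alpha_t}.$$

Given $\lambda$, agent $i$ solves the ordinary expected-cost problem

$$h^\lambda_{i,t}(x)=\min_{\pi_i}\mathbb E\Big[\sum_{t'\ge t}\big(g_{i,t'}+\lambda_{t'}w_{i,t'}\big)\,\Big|\,s^i_t=x\Big]. \tag{4}$$

The costs decay geometrically, so (4) has a deterministic optimal policy $\pi_i^\lambda$ that depends only on $(t,s_t^i)$. Finally, let

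$$L(\lambda)=\sum_ih^\lambda_{i,0}(s^i)+\mathrm{pen}(\lambda),\qquad \Phi(s)=\min_{\lambda\in I_0}L(\lambda).$$

The minimum exists by Lemma 2 in Appendix A.

> **Algorithm 1: Planning with variance prices**
>
> **Input:** the $n$ MDPs, the risk level $\tau$ and the initial state $s$.
>
> 1. Compute $v_i$, $g_i$ and $\sigma_i^2$ for each agent.
> 2. Choose $\lambda\in I_0$ that minimizes $L$.
> 3. **Output** $\widehat\pi=(\pi_1^\lambda,\dots,\pi_n^\lambda)$.

The joint state space is never formed. The minimization in line 2 is nonconvex, and we make no claim about its running time.

## 5 Theoretical Results

We begin with the upper bound, which also approximates the centralized optimal value.

**Theorem 1 (Upper Bound).** *Let $n\ge H$ and $\varepsilon=H^2(\tau^{-1}+\ell^{3/2}\sqrt K)$. For every product of $n$ MDPs and every initial state $s$, the output of Algorithm 1 satisfies*

$$v(s)-B\Phi(s)-\mathcal O(\varepsilon)\le V^{\widehat\pi}(s)\le V^*(s)\le v(s)-B\Phi(s)+\mathcal O(\varepsilon).$$

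*Consequently, $\Delta(n,\gamma,\tau)=\mathcal O\big(\tau^{-1}H\min\{n,H\}\sqrt K\big)$ for every $n$.*

**Remark 1.** The bound does not depend on the numbers of states and actions. It requires no symmetry, mixing, uniqueness of optimal actions, or lower bound on the variances.

*Proof sketch of Theorem 1.* A quantitative central limit theorem replaces Iterated CVaR by the path cost $\mathcal C$, at an error of $H^2/\tau$. Minimizing over prices turns $\mathcal C$ into a sum over agents. The advantage of a centralized controller is then that its prices are, in effect, chosen in hindsight.

The main step is an exchange argument. Suppose that many agents reach a cost-to-go above a threshold $\theta$. We can cap the prices at a fraction of $\theta$ and switch those agents to a policy that avoids less risk. This cannot improve an optimal solution, so there can be only a few such agents. Integrating over $\theta$ bounds the relevant variance by $\mathcal O(HK)$.

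Inside a box of price schedules, the same argument gives a variance of order $\sum_t\gamma^t\omega_t$, where $\omega_t$ is the logarithmic width of coordinate $t$. Halving the box repeatedly then bounds the value of hindsight by $\mathcal O(H\sqrt K)$, in units of $B$. Appendix B gives the complete proof.

The next theorem shows that no decentralized method does better.

**Theorem 2 (Lower Bound).** *For every $\tau\in(0,1)$ there is $n_\tau$ such that, for all $n\ge n_\tau$ and $\gamma\in[1/2,1)$,*

$$\Delta(n,\gamma,\tau)=\Omega_\tau\big(H\min\{n,H\}\sqrt K\big).$$

*Lower Bound Analysis.* In a group of $m$ agents, each agent is exposed to a lottery with probability $1/2$. If agent $j$ is exposed, it can insure at a premium proportional to $\sqrt j-\sqrt{j-1}$. Because the cost of pooled risk grows as a square root, insuring everyone and insuring no one cost almost the same on average, and no local rule does appreciably better.

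The realized insurance bill, however, has variance of order $\sum_{j\le m}1/j$. A central controller sees the bill and insures only when it is low, which gains order $\sqrt{\ln m}$. Appendix C repeats this construction at up to $H$ different times, with stakes of order $H$.

**Tightness.** For fixed $\tau$ and $n\ge n_\tau$, the two theorems give two regimes.

- When $n\le H$, the price is $\Theta_\tau(nH)$. Communication can be worth a constant fraction of the largest possible return.
- When $n\ge H$, the price is $\Theta_\tau(H^2\sqrt{\ln(e+n/H)})$. Further agents barely increase the total loss, although it is unbounded.

## 6 Static CVaR and Stationary Policies

Theorem 1 relies both on the iterated objective and on a clock. Let $\Delta_{\rm static}$ be defined like $\Delta$, with $V^\pi(s)$ replaced by $\mathrm{CVaR}_\tau(G)$. Let $\Delta_{\rm stationary}$ be defined like $\Delta$, with each agent restricted to a stationary, possibly randomized, policy of its own current state.

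**Theorem 3 (Static CVaR).** *For $n$ above a constant depending on $\tau$, we have $\Delta_{\rm static}=\Theta_\tau(H\sqrt n)$.*

**Theorem 4 (Stationary Policies).** *For $n$ above a constant depending on $\tau$, we have $\Delta_{\rm stationary}=\Theta_\tau\big(H\sqrt{n\min\{n,H\}}\big)$.*

**Remark 2.** Both upper bounds are attained by risk-neutral optimal policies. In these two settings, therefore, no use of the risk level improves the worst-case order. Under Static CVaR, the right attitude to risk depends on the team's running total. That total fluctuates at scale $\sqrt n$, and no single agent observes it. The proofs are in Appendix D.

## 7 Conclusion

We determined the price of decentralization for Iterated CVaR, up to factors that depend only on the risk level. A large team of independent agents loses $\Theta_\tau(H^2\sqrt{\ln n})$ in the worst case, and a shared schedule of variance prices achieves this. The sharp dependence on $\tau$ remains open, as do the complexity of computing the schedule and of learning it from a generative model.

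## A Notations and useful lemmas

We use the bounds $\alpha_t\le e^{-t/(2H)}$ and $\sum_t\alpha_t\le2H$, and the identity $\sum_{t\ge t_0}\alpha_t^2=H\alpha_{t_0}^2$. We also use the Donsker–Varadhan inequality

$$\mathbb E_QX\le\eta^{-1}\big(\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^{\eta X}\big),\qquad\eta>0. \tag{5}$$

Applied to $-Z$, it gives $c\le\sqrt{2\ln(1/\tau)}$.

**Lemma 1 (Gaussian approximation).** *Let $X$ be a sum of independent variables, each within $b$ of its mean, and let $\sigma^2=\mathrm{Var}X$. The Wasserstein-1 distance between $X-\mathbb EX$ and $\sigma Z$ is at most $b$, and*

$$|\mathrm{CVaR}_\tau(X)-\mathbb EX+c\sigma|\le b/\tau.$$

*Proof.* The case $\sigma=0$ is trivial. For independent centered $X_i$ with total variance $\sigma^2>0$, Goldstein (2010) proves that the Wasserstein-1 distance between $\sum_iX_i/\sigma$ and $Z$ is at most $\sigma^{-3}\sum_i\mathbb E|X_i|^3$. Here this is at most $b/\sigma$. By (1), $\mathrm{CVaR}_\tau$ is $\tau^{-1}$-Lipschitz for that distance. ∎

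**Lemma 2 (Prices).**

*(a) Under the kernel $P_i$ and any local policy, $\mathbb E[\sum_{t'\ge t}w_{i,t'}\mid s_t^i]\le1$.*

*(b) We have $h^0_{i,t}=0$. For $\mu\le\nu$ in $I_0$,*

$$0\le h^\nu_{i,t}-h^\mu_{i,t}\le\sup_{t'\ge t}(\nu_{t'}-\mu_{t'})\le\alpha_t.$$

*The set $I_0$ is compact in the supremum norm, and $L$ and $\mathrm{pen}$ are continuous on it.*

*(c) For $\mu\le\lambda$ in $I_0$, with $\wedge$ denoting the coordinatewise minimum,*

$$\int_0^\infty\big[\mathrm{pen}(\lambda\wedge(\mu+x))-\mathrm{pen}(\lambda)\big]dx\le\sum_t\alpha_t^2\ln\frac{\lambda_t+\rho\alpha_t}{\mu_t+\rho\alpha_t}.$$

*Each logarithm on the right is at most $K$.*

*Proof.* (a) The function $\phi(x)=2Hx-x^2$ is concave and increasing on $[0,H]$, with $\phi(0)=0$ and $\phi\le H^2$. Since $\gamma P_iv_i\le v_i$, we have $\gamma\phi(P_iv_i)\le\phi(\gamma P_iv_i)\le\phi(v_i)$. Hence

$$\gamma\sigma_i^2=\gamma\phi(P_iv_i)-\gamma P_i\phi(v_i)\le\phi(v_i)-\gamma P_i\phi(v_i).$$

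Multiply by $\gamma^{t'}/H^2$, take expectations and telescope.

(b) A risk-neutral optimal policy has zero gaps, so $h^0_{i,t}=0$. By (a), the expected cost of any local policy from time $t$ changes by at most $\sup_{t'\ge t}|\nu_{t'}-\mu_{t'}|$ between any two schedules. It is also nondecreasing in the prices. Compactness holds because $\alpha_t\to0$. The series defining $\mathrm{pen}$ is dominated by $\sum_t\alpha_t/\rho$, so it is continuous.

(c) The $t$-th term of the integrand is at most $\alpha_t^2/(\mu_t+x+\rho\alpha_t)$ and vanishes for $x\ge\lambda_t-\mu_t$. Integrating gives the bound. Each logarithm is at most $\ln(1+1/\rho)\le K$. ∎

**Lemma 3 (One-step change of measure).** *Let $f$ take values in $[0,F]$, and let $\psi(x)=x+x^2/(2F)$. Then*

$$\mathbb E_Q\psi(f)\ge\psi(\mathbb E_Pf)-8F\,\mathrm{KL}(Q\|P).$$

*Proof.* Apply (5) to $X=\mathbb E_P\psi(f)-\psi(f)$ with $\eta=1/(8F)$, and use $e^x\le1+x+x^2$ for $x\le1$. Since $\psi$ is 2-Lipschitz on $[0,F]$, we have $\mathrm{Var}_P\psi(f)\le4\mathrm{Var}_Pf$. This gives

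$$\mathbb E_P\psi(f)-\mathbb E_Q\psi(f)\le8F\,\mathrm{KL}(Q\|P)+\mathrm{Var}_P(f)/(2F).$$

Finally, $\mathbb E_P\psi(f)=\psi(\mathbb E_Pf)+\mathrm{Var}_P(f)/(2F)$. ∎

A *process* is any sequence $(s_t,a_t)$ of joint states and actions with $s_0=s$, adapted to some filtration $(\mathcal F_t)$. Let $Q_t$ be the conditional law of $s_{t+1}$ given $\mathcal F_t$. The *divergence* of the process is

$$D=\mathbb E\sum_t\mathrm{KL}\big(Q_t\,\|\,P(\cdot|s_t,a_t)\big).$$

Define $D_i$ in the same way from the $i$-th marginals.

**Lemma 4 (Divergence).**

*(a) We have $\sum_iD_i\le D$.*

*(b) Let $j$ be a random variable with at most $N$ values. The divergence of the process conditioned on the value of $j$, averaged over that value, is at most $D+\ln N$.*

*(c) Let $\zeta_1,\dots,\zeta_n$ be stopping times. Suppose that, from time $\zeta_i$ on, agent $i$ leaves the original trajectory and follows a local policy with fresh independent transitions from $P_i$. The resulting process has divergence at most $D$.*

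*Proof.* (a) Relative entropy with respect to a product measure is at least the sum of the marginal relative entropies.

(b) Conditioning raises the $t$-th term, on average, by the conditional mutual information $I(j;s_{t+1}\mid\mathcal F_t)$. This is at most $\mathrm{Ent}(j\mid\mathcal F_t)-\mathrm{Ent}(j\mid\mathcal F_{t+1})$, where $\mathrm{Ent}$ is Shannon entropy. The sum telescopes to at most $\ln N$.

(c) Adjoin the new trajectory up to time $t$ to $\mathcal F_t$. The next-state law is then the marginal of $Q_t$ on the agents with $\zeta_i>t$, times the true kernels of the other agents. Taking a marginal does not increase relative entropy. ∎

## B Proof of Theorem 1: Upper Bound

Let $M=\lceil H\rceil\le2H$, so that $\gamma^M\le1/e$.

### Step 1: Reducing to the path cost

Let $\xi_t=v(s_{t+1})-Pv(s_t,a_t)$. Telescoping the definition of $g_i$ gives

$$G=v(s)-\sum_t\gamma^t\sum_ig_i(s_t^i,a_t^i)+\sum_t\gamma^{t+1}\xi_t.$$

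Under $P(\cdot|s_t,a_t)$, the variable $\xi_t$ is a sum of independent centered terms bounded by $H$. By Lemma 1, its CVaR is within $H/\tau$ of $-c(\sum_i\sigma_i^2)^{1/2}$.

Under every admissible law, the conditional mean of $\xi_t$ is at least this CVaR. Some admissible law attains equality at all times. By (2) and (3), every policy satisfies

$$v(s)-B\sup_Q\mathbb E_Q\mathcal C-\frac{H^2}\tau\le V^\pi(s)\le v(s)-B\inf_Q\mathbb E_Q\mathcal C+\frac{H^2}\tau, \tag{6}$$

where $Q$ ranges over the laws admissible for $\pi$.

### Step 2: Bounding the cost of $\widehat\pi$

Let $\lambda$ be the minimizer in Algorithm 1. In this step, $\mathbb E$ refers to $\widehat\pi$ under the true kernel, so the agents are independent. Put

$$y_{i,t}=g_{i,t}+\lambda_tw_{i,t},\qquad y'_{i,t}=\rho\alpha_tw_{i,t}.$$

The AM–GM inequality gives $2\alpha_t\sqrt{w_t}\le(\lambda_t+\rho\alpha_t)w_t+\alpha_t^2/(\lambda_t+\rho\alpha_t)$. Together with Lemma 2(a) and $n\rho=H$, this yields

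$$\mathcal C\le\overline{\mathcal C}:=\mathrm{pen}(\lambda)+\sum_{i,t}(y_{i,t}+y'_{i,t}),\qquad\mathbb E\,\overline{\mathcal C}\le\Phi(s)+H. \tag{7}$$

Let $U_{i,t}=\mathbb E[\sum_{t'\ge t}y_{i,t'}\mid s_t^i]=h^\lambda_{i,t}$. We claim that for every $t_0$,

$$U_{i,t}\le\alpha_t,\qquad\sum_i\mathbb E\sum_{t\ge t_0}y_{i,t}U_{i,t}\le4HK\alpha_{t_0}^2. \tag{8}$$

The first bound is Lemma 2(b). For the second, fix $\theta>0$ and let $\zeta_i$ be the first $t\ge t_0$ with $U_{i,t}>\theta$. Obtain $\lambda^\theta\in I_0$ from $\lambda$ by capping the prices at $\theta/2$ from time $t_0$ on.

Let agent $i$ follow $\widehat\pi$ before $\zeta_i$ and a risk-neutral optimal policy from then on. By Lemma 2(a), its expected cost at prices $\lambda^\theta$ is at most

$$h^\lambda_{i,0}-\mathbb E\big[U_{i,\zeta_i}-\theta/2;\ \zeta_i<\infty\big]\le h^\lambda_{i,0}-\frac12\mathbb E\sum_{t\ge\zeta_i}y_{i,t}.$$

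Since $L(\lambda^\theta)\ge L(\lambda)$, it follows that

$$\sum_i\mathbb E\sum_{t\ge t_0}y_{i,t}\mathbf 1\{U_{i,t}>\theta\}\le2\big[\mathrm{pen}(\lambda^\theta)-\mathrm{pen}(\lambda)\big].$$

Integrate over $\theta$ using Lemma 2(c), with $x=\theta/2$, $\mu_t=\lambda_t$ for $t<t_0$, and $\mu_t=0$ otherwise. This proves (8).

The family $y'$ also satisfies (8), with its own conditional tail sums in place of $U$. Those sums are at most $\rho\alpha_t$, so the sum in (8) is at most $n\rho^2\alpha_{t_0}^2\le H\alpha_{t_0}^2$. The rest of this step therefore applies to both families.

Take $t_0=jM$ and $Y_i=\sum_{t_0\le t<t_0+M}y_{i,t}$. For $k\ge2$,

$$Y_i^k\le k!\sum_{t_0\le t_1\le\dots\le t_k}y_{i,t_1}\cdots y_{i,t_k}.$$

Summing out $t_k,t_{k-1},\dots,t_2$ by successive conditioning gives

$$\mathbb EY_i^k\le k!\,\alpha_{t_0}^{k-2}\,\mathbb E\sum_{t\ge t_0}y_{i,t}U_{i,t}.$$

Set $\eta=1/(2\alpha_{t_0}\sqrt K)$, so that $\eta\alpha_{t_0}\le1/2$. Expand the exponential and use $\ln x\le x-1$, independence and (8). We obtain

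$$\ln\mathbb E\,e^{\eta\sum_i(Y_i-\mathbb EY_i)}\le8\eta^2HK\alpha_{t_0}^2.$$

On the first $(j+1)M$ transitions, an admissible $Q$ has relative entropy at most $(j+1)M\ln(1/\tau)$ from the true law. By (5),

$$\mathbb E_Q\sum_iY_i-\mathbb E\sum_iY_i\le4e^{-j/2}H\sqrt K\big((j+1)\ln(1/\tau)+1\big).$$

Sum over $j\ge0$ and over both families. With (7), every $Q$ admissible for $\widehat\pi$ satisfies

$$\mathbb E_Q\mathcal C\le\Phi(s)+\mathcal O(\ell H\sqrt K). \tag{9}$$

### Step 3: Bounding the cost of an arbitrary process

We prove that every process, with divergence $D$, satisfies

$$\mathbb E\,\mathcal C\ge\Phi(s)-\mathcal O\big((H+D)\sqrt K\big). \tag{10}$$

*Boxes.* For $k\ge0$, let $j(t,k)$ be the least integer $j\ge0$ with $\alpha_t2^{-j}\le2^{-k}$. Cut $[0,\alpha_t]$ into $2^{j(t,k)}$ closed intervals of equal length $\omega_t$ in the coordinate $\ln(\lambda_t+\rho\alpha_t)$. A *box of level $k$* is a product of such intervals, one for each $t$.

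The only box of level $0$ is $I_0$. Passing from level $k$ to level $k+1$ bisects only the coordinates with $\alpha_t>2^{-k-1}$. There are at most $2(k+1)H$ of these, so a box of level $k$ has at most $e^{2(k+1)H}$ children.

At level $k$ we have $\alpha_t\omega_t\le K2^{-k}$. The ordinary length of the $t$-th side is at most $\min\{1,2\alpha_t\omega_t\}$, because $\lambda_t+\rho\alpha_t\le2\alpha_t$. With $F_k=\sqrt{2K2^{-k}}$, it follows that

$$\text{every side has length at most }F_k,\qquad\sum_t\alpha_t^2\omega_t\le HF_k^2. \tag{11}$$

*A value for each box.* Define the Bellman residual of (4) by

$$A^\lambda_{i,t}=g_{i,t}+\lambda_tw_{i,t}+P_ih^\lambda_{i,t+1}-h^\lambda_{i,t}\ge0.$$

For a box $I$ of level $k$ with lower corner $\mu$, put

$$X_I=\sum_ih^\mu_{i,0}+\sum_{i,t}A^\mu_{i,t}+\min_{\lambda\in I}\Big\{\sum_t(\lambda_t-\mu_t)w_t+\mathrm{pen}(\lambda)\Big\}.$$

This is a bounded function of the trajectory. The minimization is separable and strictly convex, so it has a unique measurable minimizer $\widehat\lambda$. With $\kappa_k=48F_k$, define

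$$J_I=\inf_{\text{processes}}\{\mathbb EX_I+\kappa_kD\}.$$

For $I_0$ we have $\mu=0$, $h^\mu=0$ and $A^\mu=g$. The choice $\lambda_t=\alpha_t/\max\{1,\sqrt{w_t}\}$ shows that $X_{I_0}\le\mathcal C+2H$.

For a box with upper corner $\bar\mu$, we have $X_I\ge L(\mu)-\mathrm{pen}(\mu)+\mathrm{pen}(\bar\mu)$. Since $\mathrm{pen}$ is uniformly continuous, $J_I\ge\Phi(s)-o(1)$ as $k\to\infty$, uniformly over boxes of level $k$.

Also $\sum_k(k+1)F_k=\mathcal O(\sqrt K)$. Hence (10) follows once we show that every box $I$ of level $k$ has a child $I'$ with

$$J_I\ge J_{I'}-440(k+1)HF_k. \tag{12}$$

*Choosing the child.* Write $F=F_k$ and $\beta=3(k+1)H\kappa_k$. Take a process within $H\kappa_k$ of the infimum $J_I$. Condition it on which child contains $\widehat\lambda$, breaking ties in a fixed way. By Lemma 4(b), there are a child $I'$ and a process such that

$$\widehat\lambda\in I'\text{ almost surely},\qquad\mathbb EX_I+\kappa_kD\le J_I+\beta. \tag{13}$$

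We work with this process from now on. Let $\nu$ be the lower corner of $I'$, so that $\mu\le\nu\le\widehat\lambda$. Define

$$f_{i,t}=h^\nu_{i,t}-h^\mu_{i,t},\qquad y_{i,t}=A^\mu_{i,t}+(\nu_t-\mu_t)w_{i,t},\qquad d_{i,t}=f_{i,t}-P_if_{i,t+1}.$$

By Lemma 2(b) and (11), $0\le f_{i,t}\le\min\{F,\alpha_t\}$. Moreover $y_{i,t}\ge0$ and $d_{i,t}=y_{i,t}-A^\nu_{i,t}\le y_{i,t}$. Since $\widehat\lambda$ is also the minimizer in $X_{I'}$,

$$X_I-X_{I'}=\sum_{i,t}d_{i,t}-\sum_if_{i,0}. \tag{14}$$

Let $\psi$ be as in Lemma 3. By convexity,

$$\psi(P_if_{i,t+1})\ge\psi(f_{i,t})-(1+f_{i,t}/F)\,d_{i,t}.$$

Apply Lemma 3 to agent $i$'s transition at each time, and telescope from a stopping time $\zeta$. Since $f_{i,t}\to0$ uniformly,

$$\mathbb E[f_{i,\zeta};\ \zeta<\infty]\le\mathbb E[\psi(f_{i,\zeta});\ \zeta<\infty]\le\mathbb E\sum_{t\ge\zeta}(1+f_{i,t}/F)\,d_{i,t}+8FD_i. \tag{15}$$

Take $\zeta=0$ and sum over $i$. By (14) and Lemma 4(a),

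$$\mathbb E[X_I-X_{I'}]\ge-\mathcal E/F-8FD,\qquad\text{where }\ \mathcal E=\mathbb E\sum_{i,t}f_{i,t}\,y_{i,t}. \tag{16}$$

*The exchange argument.* It remains to bound $\mathcal E$. For $\theta\in(0,F)$, let $\zeta_i$ be the first time with $f_{i,t}>\theta$, and put

$$N(\theta)=\sum_i\Pr(\zeta_i<\infty),\qquad S(\theta)=\sum_i\mathbb E\sum_{t\ge\zeta_i}y_{i,t}.$$

Since $(1+f_{i,t}/F)d_{i,t}\le2y_{i,t}$, inequality (15) gives

$$\theta N(\theta)\le2S(\theta)+8FD. \tag{17}$$

Now switch agent $i$ to $\pi_i^\mu$ at time $\zeta_i$, as in Lemma 4(c). Let $\widetilde X_I$ be the value of $X_I$ on the new trajectory. We bound the minimum in $\widetilde X_I$ by inserting

$$\lambda^\theta=\widehat\lambda\wedge(\mu+\theta/4)\in I,$$

where $\widehat\lambda$ is computed from the original trajectory. Compare agent $i$'s terms $A^\mu_{i,t}+(\lambda_t-\mu_t)w_{i,t}$ in the two expressions.

- Before $\zeta_i$, they do not increase, because $\lambda^\theta\le\widehat\lambda$.
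- From $\zeta_i$ on, the original terms are at least $y_{i,t}$, because $\widehat\lambda\ge\nu$.
- From $\zeta_i$ on, the new residuals vanish and $\lambda^\theta-\mu\le\theta/4$. By Lemma 2(a), the new terms have expected sum at most $(\theta/4)\Pr(\zeta_i<\infty)$.

Write $\Pi(\theta)=\mathbb E[\mathrm{pen}(\lambda^\theta)-\mathrm{pen}(\widehat\lambda)]$. The comparison gives

$$\mathbb E\widetilde X_I\le\mathbb EX_I-S(\theta)+\theta N(\theta)/4+\Pi(\theta).$$

The new process has divergence at most $D$, so $J_I\le\mathbb E\widetilde X_I+\kappa_kD$. By (13), we get $S(\theta)\le\beta+\theta N(\theta)/4+\Pi(\theta)$. Substituting (17) gives

$$S(\theta)\le2\beta+4FD+2\Pi(\theta).$$

Lemma 2(c) and (11) give $\int_0^F\Pi(\theta)\,d\theta\le4HF^2$. Therefore

$$\mathcal E\le\int_0^FS(\theta)\,d\theta\le2\beta F+4F^2D+8HF^2.$$

Inserting this into (16) and using (13), we find

$$J_I+\beta\ge\mathbb EX_{I'}+(\kappa_k-12F)D-2\beta-8HF.$$

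Since $\kappa_k-12F=36F\ge48F/\sqrt2=\kappa_{k+1}$, we conclude that $J_I\ge J_{I'}-3\beta-8HF$. This proves (12), and hence (10).

### Step 4: Combining the bounds

Let $Q$ be admissible for any policy, and let $\mathcal C_{<M}$ be the sum of the first $M$ terms of (3). Consider the process that follows $Q$ for $M$ steps and then runs Algorithm 1 afresh from $s_M$, under the true kernel. Its divergence is at most $M\ln(1/\tau)$.

By the second form of (3), $\mathcal C$ is a discounted sum of stationary costs. Hence (7) and (10) give

$$\Phi(s)\le\mathbb E_Q\big[\mathcal C_{<M}+\gamma^M\Phi(s_M)\big]+\mathcal O(\ell H\sqrt K).$$

Apply this conditionally at times $0,M,2M,\dots$. Since $\gamma^M\le1/e$ and $\Phi$ is bounded,

$$\mathbb E_Q\mathcal C\ge\Phi(s)-\mathcal O(\ell H\sqrt K). \tag{18}$$

Substitute (9) and (18) into (6), and use $B=\mathcal O(\sqrt\ell H)$. This proves the first claim. The second follows from $\ell^{3/2}=\mathcal O(1/\tau)$ when $n\ge H$, and from $\Delta\le nH$ otherwise. ∎

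## C Proof of Theorem 2: Lower Bound

### C.1 Construction of hard problem instances

The instances in Appendices C and D share some conventions. Every non-terminal state pays $1/2$. A terminal state is absorbing, carries a label $z$ with $|z|\le1+2c$, and pays $1/2+z/(2+4c)$ per step. An agent that enters it through the transition at time $t$ has return $H/2+u_tz$, where

$$u_t=\frac{\gamma^{t+1}H}{2+4c}.$$

We say that the agent *receives $z$ at time $t$*. For $t\le H$ we have $u_0/4\le u_t\le u_0$, and $u_0=\Theta_\tau(H)$. A *sign* is a fresh uniform element of $\{-1,1\}$. Waiting is implemented by deterministic chains of states, and unused agents receive $0$.

If $N$ is a sum of independent Bernoulli variables, then $\mathrm{Var}N\le\mathbb EN$, and so

$$\mathbb E\big|\sqrt N-\sqrt{\mathbb EN}\big|\le1. \tag{19}$$

Fix integers $1\le T\le H$ and $m\ge2$, and let $\delta_j=\sqrt2\,c\,(\sqrt j-\sqrt{j-1})$. The instance uses $m^2+Tm\le2Tm^2$ agents.

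- Each of $m^2$ *background agents* receives a sign at time $0$.
- For each $t=1,\dots,T$, there is a group of $m$ agents. The transition at time $0$ makes its $j$-th member *exposed* ($\chi_{t,j}=1$) or not ($\chi_{t,j}=0$), each with probability $1/2$.
- At time $t$, an unexposed member of group $t$ receives $0$. An exposed member either *gambles* and receives a sign, or *insures* and receives $-\delta_j$.

Let $\Gamma=\frac12\sum_{j\le m}\delta_j=c\sqrt{m/2}$.

### C.2 Establishing the lower bound

**Step 1: Decentralized policies.** Fix a decentralized policy. Let $Q$ be the admissible law that, at each time, tilts the signs then drawn to the worst $\tau$-fraction of their sum, and leaves the exposures independent and fair.

Under $Q$, the members of group $t$ gamble independently, with probabilities $p_j\le1/2$. Put $y=\sum_jp_j$, and let $N$ be the number of gamblers.

The $\delta_j$ are decreasing, and $\frac12\sum_{j\le k}\delta_j=c\sqrt{k/2}$. Thus $\sum_jp_j\delta_j$ is at most the linear interpolation of $k\mapsto c\sqrt{k/2}$ at $k=2y$. By concavity, this is at most $c\sqrt y$.

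The expected premiums are therefore at least $\Gamma-c\sqrt y$. By Lemma 1 and (19), the expected sum of the signs is at most $-c\,\mathbb E\sqrt N+1/\tau\le-c\sqrt y+c+1/\tau$. Adding all groups and the background agents gives

$$V^\pi(s)\le\frac{nH}2-u_0cm-\sum_{t=1}^Tu_t\Gamma+\mathcal O_\tau(Tu_0). \tag{20}$$

**Step 2: A centralized policy.** Let the exposed members of group $t$ all gamble or all insure, according to which term is smaller in

$$R_t=\min\Big\{c\sqrt{\textstyle\sum_j\chi_{t,j}},\ \sum_j\delta_j\chi_{t,j}\Big\}.$$

Write $\sum_j\delta_j\chi_{t,j}=\Gamma+Y$. Khinchin's inequality (Szarek, 1976) states that a sum of independent signs with coefficients $b_j$ has expected absolute value at least $(\sum_jb_j^2/2)^{1/2}$. Since $\delta_j\ge c/\sqrt{2j}$, it gives $\mathbb E|Y|\ge\frac c4\sqrt{\ln m}$. With (19),

$$\mathbb ER_t\le\Gamma+c+\mathbb E\min\{0,Y\}\le\Gamma+c-\frac c8\sqrt{\ln m}. \tag{21}$$

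Let $\Sigma$ be the sum of the background signs. By Lemma 1, every admissible $Q$ satisfies

$$\mathbb E_Q[G\mid s_1]\ge\frac{nH}2+u_0\Sigma-\sum_{t=1}^Tu_t(R_t+1/\tau).$$

It remains to take the CVaR of the right side over $s_1$. Put $\bar R=\sum_tu_t(R_t-\mathbb ER_t)$ and $\sigma=u_0m$. The $R_t$ are independent and lie in $[0,c\sqrt m]$, so $\mathrm{Var}\bar R\le Tu_0^2c^2m$.

Since $\Sigma$ is independent of $\bar R$, Lemma 1 lets us replace $u_0\Sigma$ by an independent $\sigma Z$ at a cost of $u_0/\tau$. The function $x\mapsto\mathbb E(\sigma q-\sigma Z+x)_+$ has second derivative at most $1/\sigma$. Taking the threshold $\sigma q$ in (1) therefore gives

$$\mathrm{CVaR}_\tau(\sigma Z-\bar R)\ge-c\sigma-\frac{\mathrm{Var}\bar R}{2\tau\sigma}\ge-u_0cm-\mathcal O_\tau(Tu_0).$$

Combining this with (21),

$$V^*(s)\ge\frac{nH}2-u_0cm-\sum_{t=1}^Tu_t\Big(\Gamma-\frac c8\sqrt{\ln m}\Big)-\mathcal O_\tau(Tu_0). \tag{22}$$

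**Step 3: Choosing the parameters.** By (20) and (22), there is an integer $m_0\ge2$, depending only on $\tau$, such that the gap is $\Omega_\tau(TH\sqrt{\ln m})$ whenever $m\ge m_0$. For $n\ge n_\tau=2m_0^2$, take

$$T=\min\big\{\lfloor H\rfloor,\lfloor n/(2m_0^2)\rfloor\big\},\qquad m=\big\lfloor\sqrt{n/(2T)}\big\rfloor\ge m_0.$$

The instance then has at most $n$ agents, and $T=\Omega_\tau(\min\{n,H\})$. Also $n/H\le8m^2$, so $\ln m=\Omega(K)$. ∎

## D Proofs for Static CVaR and Stationary Policies

### D.1 Proof of Theorem 3

*Upper bound.* Every policy has $\mathrm{CVaR}_\tau(G)\le\mathbb EG\le v(s)$. Under local risk-neutral optimal policies, $\mathbb EG=v(s)$ and $\mathrm{Var}G\le nH^2$. The threshold $v(s)$ in (1) then gives $\mathrm{CVaR}_\tau(G)\ge v(s)-H\sqrt n/\tau$.

*Lower bound.* Let $m=\lfloor n/2\rfloor$ and $b=(\sqrt2-1)c$. Each of $m$ agents draws a sign at time $0$, stores it in its state, and receives it at time $1$. Each of $m$ other agents chooses at time $1$ between receiving $0$ and gambling, which yields a fresh sign plus $b/\sqrt m$.

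Under a decentralized policy, let $my$ be the expected number of gamblers, with $y\in[0,1]$. The total received is a sum of independent bounded terms, with mean $by\sqrt m$ and variance at least $m(1+y)$. By Lemma 1,

$$\mathrm{CVaR}_\tau(G)-\frac{nH}2\le u_1\sqrt m\big(by-c\sqrt{1+y}\big)+\mathcal O_\tau(u_1)\le-cu_1\sqrt m+\mathcal O_\tau(u_1).$$

The last step holds because $by-c\sqrt{1+y}$ is convex and equals $-c$ at $y=0$ and $y=1$.

Choose $x_0$ with $\mathbb E(Z+b-x_0)_+\le b/2$. Let the centralized policy make everyone gamble if the stored signs sum to at most $(q-x_0)\sqrt m$, and no one otherwise. The law of $(G-nH/2)/(u_1\sqrt m)$ does not depend on $\gamma$. It has bounded second moments and converges, as $m\to\infty$, to the law of

$$W=Z+(Z'+b)\mathbf 1\{Z\le q-x_0\},$$

where $Z'$ is an independent standard normal. On the event $Z\le q-x_0$,

$$\mathbb E[(q-W)_+\mid Z]\le q-Z-b+\mathbb E(Z'+b-x_0)_+\le q-Z-b/2.$$

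The threshold $q$ in (1) shows that the normalized CVaR is at least $-c+\frac b{2\tau}\Pr(Z\le q-x_0)-o(1)$. The gap is therefore $\Omega_\tau(H\sqrt n)$ for large $n$. ∎

### D.2 Proof of Theorem 4

*Upper bound.* Use stationary local risk-neutral optimal policies. Under the true kernel, $r(s_t,a_t)$ is a sum of $n$ independent variables in $[0,1]$. By (5) and Hoeffding's lemma, an admissible law lowers its mean by at most $\sqrt{nt\ln(1/\tau)/2}$.

Jensen's inequality gives $\sum_t\gamma^t\sqrt t\le H^{3/2}$. Since $V^*\le v$, the loss is at most $\min\{nH,\ H^{3/2}\sqrt{n\ln(1/\tau)/2}\}$.

*Lower bound.* Fix integers $T\le H/2$ and $m$. For each odd $t<2T$, form a group of $2m$ agents. Half of them receive a sign at time $t$. Each of the others reaches a single decision state at time $t$ or $t+1$, according to a fair coin tossed at time $0$. There it chooses between receiving $0$ and gambling, which yields a sign plus $c/\sqrt m$.

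Under a stationary local policy, an agent's gambling probability does not depend on its arrival time. Let $y$ be the average of these $m$ probabilities in the group. Tilt only the signs, as in Appendix C. By Lemma 1 and (19), the group contributes at most

$$c\sqrt m\Big[u_t\Big(\frac y2-\sqrt{1+\frac y2}\Big)+u_{t+1}\Big(\frac y2-\sqrt{\frac y2}\Big)\Big]+\mathcal O_\tau(u_0) \tag{23}$$

to $\mathbb E_QG-nH/2$.

Now let exactly the early arrivals gamble, and let $N$ be their number. Under any admissible law, the group's expected contribution given $N$ is at least $u_tc(N/\sqrt m-\sqrt{m+N})-u_t/\tau$. This is $(u_tc/\sqrt m)$-Lipschitz in $N$. Also $\mathbb E_Q|N-m/2|\le\sqrt m/\tau$, because $N$ is determined by the first transition. The contribution is therefore at least

$$c\sqrt m\,u_t\big(1/2-\sqrt{3/2}\big)-\mathcal O_\tau(u_0).$$

The bracket in (23) is convex in $y$. At both $y=0$ and $y=1$, it is below $u_t(1/2-\sqrt{3/2})$ by at least $u_{t+1}/5$. Hence the total gap is $\Omega_\tau(TH\sqrt m)$ once $m\ge m_0$, for an integer $m_0$ depending only on $\tau$.

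For $n\ge2m_0$, take $T=\min\{\lfloor H/2\rfloor,\lfloor n/(2m_0)\rfloor\}$ and $m=\lfloor n/(2T)\rfloor$. The gap is then $\Omega_\tau\big(H\sqrt{n\min\{n,H\}}\big)$. ∎
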